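# Filippov Safety of Polyhedral Sets under Piecewise Constant Dynamics Is Decidable Exactly up to Codimension Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** For Lipschitz dynamics, Nagumo's theorem reduces the invariance of a closed set to a test at each boundary point. This paper asks when an exact test exists for discontinuous dynamics. We consider Filippov solutions of piecewise constant control-affine systems and compact safe sets formed by nested unions and intersections of half-spaces, all with rational data. If at most three independent hyperplanes meet at each boundary point, we give a decidable necessary and sufficient condition for the safety of a piecewise constant closed loop, in any state dimension. With four hyperplanes, safety is $\Pi^0_2$-complete, already for an $\ell^1$ ball in $\mathbb R^4$, and so is the existence of a safe controller. Hence neither safety nor its failure admits a complete family of finite, algorithmically checkable certificates. Finally, we construct a single-input system in $\mathbb R^6$ that has a safe controller, smooth wherever the dynamics are continuous, but no safe controller definable in an o-minimal structure. For this system, every static controller defined by a finite-dimensional optimization problem with piecewise polynomial or exponential data is unsafe.

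## 1 Introduction

Safety-critical control separates two tasks. The first is to find a set that can be kept invariant, which is known to be hard. The second is to check that the set is invariant and to compute inputs that keep it so. The second task is expected to be local and easy: one tests an inequality on the boundary and enforces it with a small optimization problem. For discontinuous dynamics and sets with corners, the inequalities in use are only sufficient. It is natural to seek one that is also necessary, together with an optimization-based controller that works whenever any controller does. We determine when the first goal is attainable for piecewise constant dynamics, and we show that the second is unattainable in general.

*Literature review:* Nagumo's theorem [16] characterizes invariance for Lipschitz differential equations, and infinitesimal characterizations extend to one-sided Lipschitz inclusions [6]. For general Filippov systems [10], set-valued Lie derivatives give sufficient conditions [5, 12]. Our starting point is the work of Alyaseen, Atanasov and Cortés [2]. They show that enforcing only the active barrier constraints can let a sliding solution escape through a corner. They then give a safe quadratic program (QP), assuming that at each boundary point one input serves all active constraints and all adjacent modes. Their Problem 1 asks for a safe, optimization-based controller that is continuous wherever the dynamics are. We study what remains possible without that assumption.

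Checking a given invariant can be computationally hard [1, 20], but it is decidable for polynomial vector fields and semialgebraic sets in every dimension [11, 14]. Tan and Platzer [18] extend decidability to state-dependent switching with finitely many switches on bounded time intervals, and name differential inclusions as a future direction. Other questions about piecewise constant dynamics are known to be undecidable. Reachability is decidable in the plane and undecidable in dimension three [3]. Stability of rectangular switched hybrid systems is decidable in the plane and undecidable in dimension five [17].

Our proofs borrow several ideas: the analysis of planar itineraries [3, 4], the realization of maps of rectangles by three-dimensional flows [3, 15], and the encoding of a computation in the behavior near an equilibrium [17]. The source of hardness is the uniform halting problem for Conway's Fractran programs [9, 13].

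*Contributions:* All results concern exact invariance under all Filippov solutions, for rational piecewise constant dynamics and compact polyhedral sets. First, we characterize the safety of a closed loop at corners of codimension at most three. A solution can leave through such a corner if and only if there is an expanding loop of computably bounded length or an elementary spiral (Theorem 3.3). This condition is decidable, and it accounts for sliding, nonuniqueness and accumulating switching times. Second, we show that the threshold is sharp: in every fixed dimension $n\ge4$, both verification and the existence of a safe controller are $\Pi^0_2$-complete (Theorem 4.4). Third, we give an instance in which the safety and continuity requirements of [2, Problem 1] can be met, but no o-minimally definable controller is safe, even with arbitrary real coefficients (Theorem 5.1).

*Notation:* We write $\operatorname{cl}$, $\operatorname{co}$ and $\partial$ for closure, convex hull and boundary, and $B_r(x)$ for the open ball of radius $r$ at $x$. The Euclidean norm is $|\cdot|$. A property of a finitely encoded object is $\Pi^0_2$ if it has the form "for all $i$ there is $j$ such that $R$", with $R$ decidable. It is $\Pi^0_2$-complete if, in addition, every $\Pi^0_2$ property many-one reduces to it. In that case neither the property nor its negation is recursively enumerable.

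## 2 Problem Statement

Consider the system

$$\dot x=f(x)+G(x)u,\qquad x\in\mathbb R^n,\quad u\in\mathcal U\subset\mathbb R^m. \tag{1}$$

A finite set $\mathcal H$ of affine hyperplanes partitions $\mathbb R^n$ into relatively open *cells*. A cell is specified by saying, for each hyperplane, whether a point lies on it and, if not, on which side.

**Definition 2.1 (Polyhedral Instance).** An *instance* consists of a finite set $\mathcal H$ of rational hyperplanes, a rational convex polytope $\mathcal U$, a system (1) in which $(f,G)$ is a rational constant on each open cell, and a nonempty compact union of cells $\mathcal C$. Its *codimension* is the largest rank of the normals of the hyperplanes passing through one point of $\partial\mathcal C$. It is a *closed loop* if $G=0$. •

Every compact nonempty set built from closed rational half-spaces by finitely many unions and intersections is admissible. The codimension is at most $n$. A controller that is a rational constant on the open cells of a rational arrangement is called *simple*. Applying a simple controller produces a closed loop.

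In general, a *controller* is any measurable map $k:\mathbb R^n\to\mathcal U$. Solutions are understood in the sense of Filippov. They satisfy $\dot\phi\in F[f+Gk](\phi)$ almost everywhere, where

$$F[X](x)=\bigcap_{r>0}\ \bigcap_{N\text{ null}}\operatorname{cl}\operatorname{co}X(B_r(x)\setminus N).$$

The map $F=F[f+Gk]$ is bounded and has a closed graph and nonempty convex values. Solutions therefore exist for all time. We also use the standard *convergence theorem* [10, §7]. Suppose that $r_N\to0$, that the values $\phi_N(0)$ are bounded, and that $\dot\phi_N\in\operatorname{cl}\operatorname{co}F(B_{r_N}(\phi_N))+B_{r_N}(0)$ almost everywhere on $[0,1]$. Then a subsequence converges uniformly to a solution.

A controller is *safe* if every solution starting in $\mathcal C$ stays in $\mathcal C$. Equivalently, there is no *exit*, that is, no solution $\phi:[0,T]\to\mathbb R^n$ with $\phi(0)\in\partial\mathcal C$ and $\phi(t)\notin\mathcal C$ for all $t\in(0,T]$.

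**Problem 1.** Given a closed loop, decide whether it is safe. •

**Problem 2.** Given an instance, decide whether it has a safe controller. •

## 3 Necessary and Sufficient Condition for Safety up to Codimension Three

In this section we solve Problem 1 in codimension at most three. We first reduce it to a question about cones in $\mathbb R^3$. We then describe the solutions that only cross the switching surfaces, and finally treat all solutions.

### 3.1 Local Model

Fix $\bar x\in\partial\mathcal C$, move it to the origin, and discard the hyperplanes that miss it. This gives a conical system and a conical set with the same short exits from the origin. The result depends only on the cell of $\bar x$, so there are finitely many cases.

Next, take the quotient by the intersection of the remaining hyperplanes. Solutions project to solutions. Conversely, a solution of the quotient lifts, because its derivative is a measurable convex combination of the projected velocities of the adjacent cells. The quotient has dimension at most three. If it is smaller, we add coordinates with zero velocity. Finally, we subdivide the cells into a rational simplicial fan, which does not change $F=F[f]$.

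The nonzero cells are now *rays*, *walls* and *chambers*, of dimensions one, two and three. The unsafe set $\mathcal O$ is an open union of cells and does not contain the origin. If $\phi$ is a solution, so is $\lambda\phi(t/\lambda)$ for $\lambda>0$. The map $F$ is constant on each cell $\sigma$, and we put $P_\sigma=F(\sigma)\cap\operatorname{span}\sigma$. For almost every $t$ with $\phi(t)\in\sigma$, we have $\dot\phi(t)\in P_\sigma$.

A wall in $\mathcal O$ is *crossing* if the velocities of its two chambers point strictly to the same side of it. The other walls in $\mathcal O$ are *sliding*. From a point $p$ of a crossing wall $W$, the solution enters a chamber along a straight line. If it next meets the boundary of that chamber on a crossing wall $W'$, we call the meeting point $Tp$.

The partial map $T$ is injective and commutes with positive scalings. Given $W$, there are at most two candidates for $W'$. For each, the set $\{p\in W:Tp\in W'\}$ is a convex cone, open in $W$. On this cone, $T$ is the linear isomorphism $\operatorname{span}W\to\operatorname{span}W'$ that projects along the velocity of the chamber.

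A *cycle* $c$ is a list of distinct crossing walls $W_0,\dots,W_{l-1}$ for which

$$I_c=\{p\in W_0:\ T^ip\in W_i\text{ for }0<i<l,\ \ T^lp\in W_0\}$$

is nonempty. The set $I_c$ is a convex cone, open in $W_0$. On it, one *turn* $T^l$ is the restriction of a rational linear automorphism $A_c$ of $\operatorname{span}W_0$. The finitely many pairs $(I_c,A_c)$ are computable.

**Definition 3.1 (Moves).** There is a *move* from $p\in\mathcal O$ to $q\in\mathcal O$ in each of the following cases.

1. *Segment:* $p,q\in\operatorname{cl}\sigma$ and $q-p\in tP_\sigma$, for a cell $\sigma$ and some $t>0$.
2. *Inward spiral:* $q$ lies in the closure of every wall of a cycle $c$, $p\in I_c$, $q\in\operatorname{cl}I_c$, and $A_cp-q=\mu(p-q)$ for some $\mu\in(0,1)$.
3. *Outward spiral:* $p$ lies in the closure of every wall of a cycle $c$, $q\in I_c$, $p\in\operatorname{cl}I_c$, and $A_c^{-1}q-p=\mu(q-p)$ for some $\mu\in(0,1)$. •

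Each move is realized in finite time by a solution in $\mathcal O$. The interior of a segment lies in a single face $\tau$ of $\sigma$, possibly $\sigma$ itself. We have $F(\tau)\supseteq F(\sigma)$, and $\tau\subset\mathcal O$ because $p\in\mathcal O\cap\operatorname{cl}\tau$.

In an inward spiral, every projection along the cycle fixes $q$. Hence $A_c^kp=q+\mu^k(p-q)\in I_c$. The duration of a turn is a linear function of its starting point and vanishes at $q$, so the durations are summable. Outward spirals are symmetric.

### 3.2 Crossing Orbits

The directions in a wall form an interval, which we order in either of the two natural ways.

**Lemma 3.2 (Structure of Crossing Orbits).**

(i) *Along a $T$-orbit, the directions of the successive points on a given wall are constant or strictly monotone.*

(ii) *One can compute $B_0$ such that every maximal $T$-orbit consists of at most $B_0$ steps and at most two infinite tails. A forward tail follows one cycle $c$ through points $A_c^kp\in I_c$, $k\ge0$. A backward tail follows one cycle $c$ through points $A_c^{-k}p\in I_c$, $k\ge0$.*

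**Proof.** (i) Project the orbit, with its connecting segments, onto the unit sphere. Segments in the same chamber are parallel, so their projections coincide or are disjoint. The projection is therefore a simple curve or a simple closed curve. It crosses each wall always in the same direction. The claim is now the usual monotonicity on a transversal from Poincaré–Bendixson theory. Indeed, the arc between two consecutive distinct intersections and the part of the wall between them form a Jordan curve, which the rest of the orbit cannot cross.

(ii) Call a cycle *transient* if $A_c$ has no eigenvector in $\operatorname{cl}I_c$ with positive eigenvalue. This is decidable. For a transient cycle, consider the decreasing closed convex cones

$$K_k=\{p:\ A_c^ip\in\operatorname{cl}I_c\text{ for }0\le i\le k\}.$$

If none were $\{0\}$, their intersection would be a nonzero cone mapped into itself by $A_c$. Then $A_c$ would fix one of its directions, contradicting transience. We can therefore compute $k_*\ge1$ such that no orbit makes more than $k_*$ consecutive turns of a transient cycle.

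Now let $c$ be non-transient, and let $p,A_cp\in I_c$. We claim that the orbit of $p$ follows $c$ forever in at least one time direction. Let $\alpha$ be the continuous injective map that $A_c$ induces on the directions of $\operatorname{cl}I_c$. The claim is clear if $\alpha(p)=p$. Otherwise $p,\alpha(p),\alpha^2(p)$ is strictly monotone by (i), so $\alpha$ is increasing.

Let $e$ be a fixed direction, and order the directions so that $e<p$. Then $(e,p]\subset I_c$. If $\alpha(p)<p$, then $\alpha$ maps $(e,p]$ into itself, and the orbit follows $c$ for all forward time. If $\alpha(p)>p$, then $\alpha((e,p])\supset(e,p]$, and it follows $c$ for all backward time. This proves the claim.

Let $E$ be the number of walls. The two possible successors of a wall correspond to disjoint intervals of directions. By (i), the successor of each wall changes at most once along an orbit. So the orbit splits into at most $E+1$ stretches, in each of which the next wall is a function of the present wall. Apart from at most $E$ initial steps, a stretch follows a single cycle.

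Remove from the orbit its longest infinite initial and final parts that each follow a single cycle, when these exist. By the claim, the remainder contains no two consecutive turns of a non-transient cycle. Each stretch thus contributes at most $E(k_*+2)$ steps to the remainder. After shortening the backward tail by one turn, so that its endpoint lies in $I_c$, we obtain (ii) with $B_0=(E+2)E(k_*+2)$. •

### 3.3 The Exact Test

**Theorem 3.3 (Exact Condition for an Exit).** *Let $R$ be the number of rays, and let $B=R(B_0+6)$. The local model has an exit from the origin if and only if at least one of the following holds.*

(a) *A chain of at most $B$ moves leads from some $p\in\mathcal O$ to $\lambda p$, with $\lambda>1$.*

(b) *For some cycle $c$, there are $p\in I_c$, $e\in\operatorname{cl}I_c$ and $\mu,\nu\in(0,1)$ such that $A_c^{-1}p=\mu p+e$ and $A_c^{-1}e=\nu e$.*

**Proof.** In case (a), concatenate the copies of the chain scaled by $\lambda^{-k}$, $k\ge1$. Their total duration is finite, so they form an exit. In case (b),

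$$A_c^{-k}p=\mu^kp+\Big(\sum_{i=0}^{k-1}\mu^i\nu^{k-1-i}\Big)e. \tag{2}$$

These points lie in $I_c$ and tend to zero exponentially. The turns between them form an exit. We prove necessity in three steps.

**Step 1: solutions that avoid the rays.** Let $\phi$ be a solution in $\mathcal O$, defined on an open time interval, that meets no ray. A straight motion in a chamber cannot both begin and end on the same wall. Hence $\phi$ is a locally finite concatenation of stays in single walls and chambers.

A crossing wall is passed instantly. Suppose a wall can both be reached from a chamber and be left into a chamber. These must be its two different chambers, and their velocities point strictly to the same side, so the wall is crossing. Thus a stay on a sliding wall can only come first or last. The rest of $\phi$ consists of chamber segments whose junctions form a $T$-orbit.

Call such a solution a *link* if both of its endpoints lie on rays in $\mathcal O$. The junctions of a link, if there are any, form a maximal $T$-orbit. Suppose that this orbit has a forward tail. Then $A_c^kp$ converges to the endpoint $q\ne0$, which lies in $\operatorname{cl}I_c$ and in the closure of every wall of $c$. In particular, $A_cq=q$.

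Let $\mu$ be the eigenvalue that $A_c$ induces on the quotient by $\operatorname{span}q$. The iterates stay strictly on one side of $\operatorname{span}q$ and converge to $q$, so $\mu\in(0,1)$. It follows that $p-q$ is a $\mu$-eigenvector, and the tail is an inward spiral. Likewise, a backward tail is an outward spiral.

A stay in a cell $\sigma$ can be replaced by a segment, because its mean velocity lies in $P_\sigma$. Besides the $B_0$ steps and the two tails, a link has at most two more chamber segments and two stays on sliding walls. So its endpoints are joined by a chain of at most $B_0+6$ moves.

**Step 2: exits that meet no ray for small $t>0$.** Suppose first that such an exit $\phi$ has finitely many junctions near $t=0$. Then it initially stays in one cell $\sigma$, and $v=\phi(t)/t\in\sigma\cap P_\sigma$ for small $t$. The segment from $v$ to $2v$ gives (a).

Otherwise, Lemma 3.2 gives a cycle $c$ and a point $p$ with $A_c^{-k}p\in I_c$ for all $k\ge0$ and $A_c^{-k}p\to0$. If $p$ is an eigenvector, (b) holds with $e=0$. If not, the directions of $A_c^{-k}p$ converge strictly monotonically to an eigendirection of $A_c^{-1}$ in $\operatorname{cl}I_c$, with an eigenvalue $\nu>0$. Hence $A_c^{-1}p=\mu p+e$, where $\mu>0$ and $e\neq0$ has the limit direction. Formula (2) holds, and $p$ and $e$ are independent. Convergence to zero forces $\mu,\nu<1$, which gives (b).

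**Step 3: exits that meet rays at arbitrarily small times.** Such an exit $\phi$ meets one ray at times $0<t_1<t_2$ with $|\phi(t_1)|<|\phi(t_2)|$. Suppose that (a) fails. Then $P_\rho\cap\rho=\emptyset$ for every ray $\rho\subset\mathcal O$.

Define the *gain* of a link as the norm of its endpoint divided by the norm of its starting point. Links can be rescaled. By Step 1, a sequence of at most $R$ links forming a closed walk on the set of rays has product of gains at most one. Every finite closed walk decomposes into such walks, so the bound holds for all of them.

On $[t_1,t_2]$, the curve $\phi$ is Lipschitz and bounded away from zero. So only finitely many of its links join distinct rays, and these form a closed walk. On each remaining interval $[a,b]$, it starts and ends on one ray $\rho$ and meets no other ray. With $e_\rho$ the unit vector of $\rho$,

$$|\phi(b)|-|\phi(a)|=\int_{\{t\in[a,b]:\,\phi(t)\in\rho\}}e_\rho^\top\dot\phi\,dt+\sum_j\big(|\phi(b_j)|-|\phi(a_j)|\big)\le0,$$

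where the $(a_j,b_j)$ are the time intervals of the links inside $[a,b]$. Consequently $|\phi(t_2)|\le|\phi(t_1)|$, a contradiction. •

Conditions (a) and (b) are finite disjunctions of existential statements about polynomial equations and inequalities with rational coefficients. They are decidable by Tarski's theorem [19], which gives the following result.

**Corollary 3.4 (Decidability up to Codimension Three).** *Problem 1 is decidable for closed loops of codimension at most three, in any state dimension.*

**Example 3.5 (Short and Long Chains).** Freezing the closed loop of [2, Example 4.4] at its corner gives the velocities $(1/3,\pm1/3)$. Their mean points along the unsafe part of the switching line, so (a) holds with one segment. Longer chains are also needed. Take $\mathcal C=\{0\}$ and

$$\dot x_1=\operatorname{sign}x_1-2\operatorname{sign}x_2,\qquad \dot x_2=2\operatorname{sign}x_1+\operatorname{sign}x_2,$$

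the time reversal of a classical example [10]. No solution leaves the origin along a line, but four segments lead from $(1,0)$ to $(81,0)$. •

## 4 Undecidability from Codimension Four

Section 3 depends on the fact that the directions at a corner form a two-dimensional sphere. With one more dimension, the direction of the state can carry out a computation while its norm determines the time that each step takes.

### 4.1 Realizing Maps of Rectangles at a Corner

**Definition 4.1 (Rule System).** A *rule system* is a finite family of triples $(R_e,A_e,g_e)$. The $R_e\subset\mathbb R^2$ are pairwise disjoint, closed, nondegenerate rational rectangles with sides parallel to the axes. The $A_e$ are rational affine maps with positive diagonal linear parts, and the images $A_eR_e$ are pairwise disjoint. The *gains* $g_e$ are positive rationals. •

Write points of $\mathbb R^4$ as $x=(z,w)$ with $w\in\mathbb R^3$. For $z>0$, write $w/z=(\xi,\zeta,s)$ and call $s$ the *height*. A *duct* is a cone $\{z(1,y):z>0,\ y\in K\}$ over a rational convex three-dimensional polytope $K$, together with a rational velocity $v$. We require the cone to be a disjoint union of segments in direction $v$ that lead from one facet, the *inlet*, to a disjoint facet, the *outlet*. Both facets are transversal to $v$.

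**Lemma 4.2 (Realization of Rule Systems).** *From a rule system one can compute finitely many ducts, and a field $f_0$ equal to the duct velocity inside each duct and to zero outside them, with the following properties.*

(i) *The duct segments join into disjoint polygonal solutions, called flow lines. While it avoids the origin, any solution of $\dot x\in\operatorname{co}(F[f_0](x)\cup\{0\})$ is constant or runs forward along one flow line, at most at full speed.*

(ii) *There are $c_1,c_2>0$ such that, for $p\in R_e$ and $z>0$, the flow line through $z(1,p,0)$ reaches $g_ez(1,A_ep,0)$ in a time between $c_1z$ and $c_2z$. The first coordinate is monotone along this passage. The passage begins with the ducts over $R_e\times[0,1]$ and $R_e\times[1,2]$, both with velocity $(0,0,0,1)$. A flow line that traverses infinitely many ducts backward is a concatenation of passages.*

(iii) *A nonconstant solution of $\dot x=f_0(x)$ starts at the origin if and only if there are points $p_0,p_1,\dots$ and rules $e_1,e_2,\dots$ such that*

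$$p_k\in R_{e_k},\qquad A_{e_k}p_k=p_{k-1},\qquad \sum_{k\ge1}(g_{e_1}\cdots g_{e_k})^{-1}<\infty. \tag{3}$$

**Proof. Step 1: layers.** A rectangle at height $s_0$ can be carried to height $s_0+1$ in three ways.

*Translation.* A prism with velocity $(0,b_1,b_2,1)$ translates it by $(b_1,b_2)$.

*Stretch.* Suppose its first coordinate ranges over $|\xi-\xi_0|\le a$, and let $\lambda>0$ be rational. Move with velocity $(0,0,0,1)$ up to the plane $s=s_0+\frac12+\frac{\xi-\xi_0}{4a}$. Then move with velocity $(0,4a(1-\lambda),0,1)$ up to height $s_0+1$. Both velocities cross the slanted plane in the same direction. The resulting map is affine in $\xi$ with slope $\lambda$. The second coordinate can be stretched in the same way.

*Gain.* Let $c$ be the center of the rectangle and let $g\ne1$. Put $o=(c,s_0+g/(g-1))$ and use the velocity $\operatorname{sign}(g-1)\,(1,o)$. Since $w-zo$ is conserved, this layer multiplies $z$ by $g$ and scales the rectangle about $c$ by $1/g$.

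**Step 2: tubes.** Let $c_e$ and $c_e'$ be the centers of $R_e$ and $A_eR_e$, and let $L$ be a large integer. For each rule we stack layers as follows, padding with vertical prisms so that the stages occur at the same heights for all rules.

Begin with two vertical prisms. Next, translate $R_e$ so that its center becomes $Lc_e$. The rectangles remain disjoint at every intermediate height, because any two are separated along an axis and the differences of their centers are scaled up.

Then apply the gain $g_e$, stretch so that the accumulated linear part is that of $A_e$, and translate the center back to $Lc_e$. These layers stay within a distance of $Lc_e$ that is independent of $L$.

Now choose a rational piecewise linear path of configurations of distinct planar points from $(c_e)$ to $(c_e')$. Two straight legs through a generic configuration suffice. Translate the centers along $L$ times this path. Finally, translate each center from $Lc_e'$ to $c_e'$, which preserves disjointness as before.

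For large $L$ we obtain disjoint tubes that realize the maps $A_e$ and the gains $g_e$. They lie in a box $[-R,R]^2\times[0,S]$.

**Step 3: return.** For $(\xi,\zeta)\in[-R,R]^2$, put $a=R+1-\xi$. Keeping $z$ and $\zeta$ fixed, follow the polygon

$$(\xi,S)\to(\xi,S+a)\to(R+1+a,S+a)\to(R+1+a,-a)\to(\xi,-a)\to(\xi,0)$$

in the $(\xi,s)$-plane. These polygons fill five prisms, which return the top of the box to its bottom by the identity. Property (ii) follows from the construction and scale invariance.

**Step 4: all solutions.** Two ducts can meet only in the outlet of one and the inlet of the other, and they then lie on opposite sides of the common hyperplane. In particular, no point lies in three ducts.

A solution through a nonzero point outside the ducts is constant. Near a point of exactly one duct, all admissible velocities lie in $[0,1]v$. Near a point of two ducts, they lie in $\operatorname{co}\{0,v_1,v_2\}$. In the latter case the common hyperplane has a linear equation $\nu=0$ with $\nu(v_1),\nu(v_2)>0$. So $\nu$ is nondecreasing along a solution, and the solution is at rest while it remains on the hyperplane. It moves along $v_1$ before that and along $v_2$ afterward. This proves (i).

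After its last visit to the origin, a solution that leaves the origin follows a flow line along which $z\to0$ backward. This line consists of infinitely many passages, starting at scales $z_k=z_0(g_{e_1}\cdots g_{e_k})^{-1}$. They take time at least $c_1\sum z_k$, so (3) holds. Conversely, under (3) these passages have finite total duration and tend backward to the origin. This proves (iii). •

### 4.2 Shell-Wise Synthesis

We next bound the complexity of Problem 2 from above. Let $d(x)$ be the distance from $x$ to $\mathcal C$ in the maximum norm.

**Proposition 4.3 (Synthesis with Infinitely Many Pieces).** *The existence of a safe controller is a $\Pi^0_2$ property of an instance. Moreover, there is an algorithm that, given an instance with a safe controller, lists rationals $\epsilon_i\downarrow0$ and simple controllers $k_i$ with the following property. Every controller that equals $k_i$ on $\{\epsilon_{i+1}<d<\epsilon_i\}$ for all $i$ is safe.*

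**Proof.** For rationals $0<\delta<\epsilon$, say that $k$ *blocks* $(\delta,\epsilon)$ if no solution on $[0,1]$ starts in $\{d\le\delta\}$ and meets $\{d\ge\epsilon\}$. Such a solution exists exactly when some solution crosses the open shell $\{\delta<d<\epsilon\}$ outward in time at most one. So blocking depends only on the values of $k$ in that shell.

If $k$ is safe, the convergence theorem shows that for every $\epsilon$ it blocks some $(\delta,\epsilon)$. Conversely, if $k$ blocks pairs with arbitrarily small $\epsilon$, then solutions from $\mathcal C$ stay in $\mathcal C$ on $[0,1]$, and hence forever.

Suppose $k$ blocks $(\delta,\epsilon)$. Refine $\mathcal H$ by a grid of mesh $1/N$ on a box that contains all the relevant solutions in its interior. On each open cell in the box, let $k_N$ be a rational point of $\mathcal U$ within $1/N$ of the mean of $k$. Outside the box, let it be a rational constant. Since $(f,G)$ is constant on each cell, the new velocity is within $O(1/N)$ of the closed convex hull of $F[f+Gk]$ over that cell. By the convergence theorem, the simple controller $k_N$ blocks $(\delta,\epsilon)$ for large $N$.

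For a simple controller, blocking has a finite witness. Let the integer $V$ bound all speeds in the maximum norm. For $N\ge1$, ask whether there are $x_0,\dots,x_N$ such that:

- $d(x_0)\le\delta$ and $\max_id(x_i)\ge\epsilon-V/N$;
- each $N(x_{i+1}-x_i)$ is a convex combination of the closed-loop velocities of the open cells within distance $V/N$ of $x_i$.

This question is decidable. Sampling a solution that violates blocking gives such a sequence for every $N$. Conversely, such sequences for every $N$ give a violating solution by the convergence theorem. So blocking holds exactly when the answer is negative for some $N$.

Thus, if a safe controller exists, then for every rational $\epsilon>0$ there are a rational $\delta$, a simple controller, and a witness $N$ that it blocks $(\delta,\epsilon)$. This is a $\Pi^0_2$ statement. If it holds, start with $\epsilon_1=1$, search for such $\delta_i$ and $k_i$, and put $\epsilon_{i+1}=\delta_i/2$. A controller pasted from the $k_i$ blocks every $(\delta_i,\epsilon_i)$ and is safe. •

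### 4.3 Exact Complexity

A *Fractran program* is a finite list of positive fractions. One step multiplies a positive integer by the first fraction that gives an integer. The program halts if there is none. Deciding whether a program halts from every positive integer is $\Pi^0_2$-complete [9, Theorem 2.2].

**Theorem 4.4 (Undecidability of Safety).** *For every fixed $n\ge4$, Problems 1 and 2 are $\Pi^0_2$-complete. Hardness holds for closed loops with the fixed set*

$$\mathcal C=\{h\ge0\},\qquad h(x)=1-|x_1+1|-|x_2|-\dots-|x_n|. \tag{4}$$

*For $n\ge5$, it holds even if $\nabla h(x)^\top f(x)\ge1$ at every point off the hyperplanes of $\mathcal H$.*

**Proof.** Problem 1 is the case $G=0$ of Problem 2, so Proposition 4.3 gives both upper bounds.

**Step 1: a rule system for a program.** Let $\ell$ be a common denominator of a Fractran program, and let $\Lambda\ge1$ be an integer that bounds its fractions. Represent the positive integer $M+1$ by $M\ge0$. The fraction that applies depends only on $M$ modulo $\ell$. One step is therefore a partial map

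$$\gamma(\ell q+r)=a_rq+b_r,\qquad r\in\mathcal R\subseteq\{0,\dots,\ell-1\},$$

with integers $a_r\ge1$ and $b_r\ge0$. It satisfies $\gamma(M)+1\le\Lambda(M+1)$.

Let $Z=[2/3,1]$. The disjoint intervals $3^{-M}Z$ will encode the integers $M$. Take disjoint unit squares $D$ and $S_r$, $r\in\mathcal R$, each with local coordinates $(\xi,\zeta)\in[0,1]^2$. Let $\iota_r$ be increasing rational affine maps of $Z$ onto disjoint subintervals of $Z$. Define a partial map $\Psi$ by the following table.

| Rule | Domain | Image point |
|---|---|---|
| div | $[0,3^{-\ell}]\times[0,1]$ in $D$ | $(3^\ell\xi,\ \zeta/3)$ in $D$ |
| sel$_r$ | $3^{-r}Z\times[0,1]$ in $D$ | $(3^r\xi,\ \zeta)$ in $S_r$ |
| mul$_r$ | $[0,1]\times[0,1/3]$ in $S_r$ | $(3^{-a_r}\xi,\ 3\zeta)$ in $S_r$ |
| tick$_r$ | $[0,1]\times Z$ in $S_r$ | $(3^{-b_r}\xi,\ \iota_r(\zeta))$ in $D$ |

The domains are pairwise disjoint, and so are the images. The inverse rules thus form a rule system. Give the inverse ticks gain $2\Lambda$ and all other inverse rules gain one. Condition (3) then says that $\Psi$ has an infinite orbit with

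$$\sum_k(2\Lambda)^{-\tau_k}<\infty, \tag{5}$$

where $\tau_k$ is the number of ticks among the first $k$ steps.

**Step 2: condition (5) is equivalent to non-termination.** Start at $(\xi,\zeta)$ in $D$ with $\zeta\in Z$, as is the case after any tick. The orbit leaves $D$ exactly when $\xi\in3^{-M}Z$ for some $M=\ell q+r$ with $r\in\mathcal R$. In that case it uses div $q$ times, sel$_r$ once, mul$_r$ $q$ times, and tick$_r$ once. After this round of $2q+2$ steps, it lies in $3^{-\gamma(M)}Z\times Z$ in $D$.

An orbit that satisfies (5) has infinitely many ticks, so it yields an infinite orbit of $\gamma$. Conversely, let $M_0,M_1,\dots$ be an infinite orbit of $\gamma$. Round $i$ of the corresponding orbit of $\Psi$ has at most $2(M_i+1)\le2\Lambda^i(M_0+1)$ steps. Each contributes at most $(2\Lambda)^{-i}$ to (5), so the sum converges.

**Step 3: the safe set.** Let $f_0$ be given by Lemma 4.2. For $n=4$, the set (4) contains the origin, and all its other points have $z<0$, where $f_0$ vanishes. A solution that leaves the origin enters $\{z>0\}$. So the closed loop is safe exactly when the program halts from every positive integer.

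For $n\ge5$, append coordinates $\omega_i$ with $\dot\omega_i=-L\operatorname{sign}\omega_i$, where $L\ge1+\sup\|f_0\|_1$ is an integer. Then $\nabla h^\top f\ge1$ off the hyperplanes. Along any solution, $\|\omega\|_1$ is nonincreasing, and $h$ strictly increases while $\omega\ne0$. Every exit therefore has $\omega\equiv0$, and the exits are exactly those of the four-dimensional system. •

**Corollary 4.5 (No Complete Certificates).** *Consider closed loops in $\mathbb R^4$. Every sound system of finite, algorithmically checkable certificates of safety fails to certify some safe closed loop. The same holds for certificates of unsafety.*

**Proof.** Otherwise the safe, or the unsafe, closed loops would be recursively enumerable. •

**Remark 4.6 (Meaning of the Exits).** The switching times of these exits accumulate at the initial time, so there is no conflict with [18]. The exits are nevertheless visible in ordinary trajectories. Their tails switch finitely often, start arbitrarily close to $\mathcal C$, and reach a fixed distance from it in bounded time. Also, Corollary 3.4 and the four-dimensional reduction both apply to $\mathcal C=\{0\}$. Whether the zero solution is the only solution from the origin is thus decidable for $n\le3$ and $\Pi^0_2$-complete for $n=4$. •

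## 5 Limits of Optimization-Based Safe Control

Theorem 4.4 leaves open whether a safe QP exists whenever a safe controller does, even if we cannot find its coefficients. We now show that it need not exist.

An *o-minimal structure* [7] is a family of subsets of the spaces $\mathbb R^n$ that contains all semialgebraic sets and is closed under Boolean operations, products and projections. Its subsets of $\mathbb R$ must be finite unions of points and intervals. Its sets, and the maps whose graphs belong to it, are called *definable*. Anything specified by a first-order formula from definable data is definable, and a definable set with empty interior is null.

One such structure contains the exponential and all restricted analytic functions [8]. So the unique minimizer of a finite-dimensional program is a definable function of the state whenever the data are built from polynomials, $\max$, $\min$, $\operatorname{sign}$, $\exp$ and $\log$. The coefficients may be arbitrary real numbers, and finitely many variables may be binary. This covers the controllers of [2], wherever they are feasible, for all such choices of costs, barrier components, class-$\kappa$ functions and transition functions.

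**Theorem 5.1 (Safe Controllers Need Not Be Definable).** *There is an instance with $n=6$, $\mathcal U=[-1,1]$ and $\mathcal C$ given by (4) such that:*

(i) *$\nabla h^\top(f+Gu)\ge1$ for every $u\in\mathcal U$, at every point off the hyperplanes of $\mathcal H$;*

(ii) *there is a safe controller that is $C^\infty$ wherever the dynamics are continuous;*

(iii) *no controller definable in an o-minimal structure is safe.*

The plant will record the input in one coordinate and later compare its sign with the parity of a counter. A safe controller has to respond to that parity at arbitrarily small scales.

**Proof. Step 1: the plant.** Keep $Z=[2/3,1]$ and take two disjoint unit squares $D$ and $S$. Let $f_0$ realize the following rule system.

| Rule | Domain | Image point | Gain |
|---|---|---|---|
| pump | $[0,1/9]\times Z$ in $S$ | $(9\xi,\ \zeta)$ in $D$ | 9 |
| div | $[0,1/9]\times[0,1]$ in $D$ | $(9\xi,\ \zeta/3)$ in $D$ | 1 |
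| check$_r$, $r=0,1$ | $3^{-r}Z\times[0,1]$ in $D$ | $(\xi,\ \zeta)$ in $S$ | 1 |
| mul | $[0,1]\times[0,1/3]$ in $S$ | $(\xi/9,\ 3\zeta)$ in $S$ | 1 |

Following the rules as in the proof of Theorem 4.4 gives this property:

> **(P)** If pump is used at $(\xi,\zeta)$, it is used again exactly when $\xi\in3^{-N}Z$ for some $N\ge4$. Its next use is then at $(9\xi,\zeta)$, after at most $N$ steps. In between, exactly one check$_r$ is used, and $r\equiv N\pmod2$.

Call the first two ducts of the pump passage the *reset* and the *gate*. Call the first duct of the check$_r$ passage *test $r$*. The state is $(x,\eta,\omega)$, with $x=(z,w)\in\mathbb R^4$. Put $\dot\omega=-L\operatorname{sign}\omega$, where $L\ge2+\sup\|f_0\|_1$ is an integer. For $|\eta|>z$, put $(\dot x,\dot\eta)=(0,0)$. For $|\eta|<z$, use the following modes.

| Region | $(\dot x,\dot\eta)$ |
|---|---|
| reset | $(f_0,\ -\operatorname{sign}\eta)$ |
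| gate, $\omega>0$ | $(f_0,\ u)$ |
| gate, $\omega<0$, $\lvert\zeta-5/6\rvert<1/12$ | $(f_0,\ \frac12\operatorname{sign}(\zeta-5/6))$ |
| gate, $\omega<0$, $\lvert\zeta-5/6\rvert>1/12$ | $(0,0)$ |
| test $r$, $(-1)^r\eta<0$ | $(0,0)$ |
| elsewhere | $(f_0,\ 0)$ |

All regions are polyhedral, and (i) follows from the choice of $L$.

**Step 2: a safe controller.** Choose a smooth $\chi:(0,\infty)\to[-1,1]$ that equals $-(-1)^N$ on $3^{-N}Z$ for each $N\ge0$. Let $k=\chi(\xi)$ in the open region where $G\ne0$, and $k=0$ elsewhere. Since $G$ jumps along the whole boundary of that region, $k$ has the regularity required in (ii).

Suppose there is an exit. As in Theorem 4.4, it has $\omega\equiv0$ and starts at the origin. It cannot enter an open region in which $(x,\eta)$ is at rest. Hence $|\eta|\le z$ and $x\ne0$ for $t>0$. By Lemma 4.2, $x$ follows a flow line along which $z\to0$ backward, so pump is used infinitely often. Consider two consecutive uses, the first at $\xi\in3^{-N}Z$ with $N\ge4$.

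Let $\sigma(t)$ be the progress along the flow line, measured in time at full speed. Call a mode *moving* if $\dot x\ne0$ in it. In the convex combination that gives the Filippov velocity, $\dot\sigma$ is the total weight of the moving modes. Only moving modes change $\eta$.

In the reset, $\frac d{dt}|\eta|=-\dot\sigma$ while $\eta\ne0$. Crossing the reset requires progress $z\ge|\eta|$, so the solution enters the gate with $\eta=0$. There $|\dot\eta|\le\dot\sigma$, so $|\eta|<z$ until the outlet is reached.

In the gate, let $\lambda_+$ and $\lambda_-$ be the weights of the moving modes with $\omega>0$ and $\omega<0$. Since $\dot\omega=0$, each side of $\{\omega=0\}$ has total weight $1/2$. Note that $0<\xi<1/9$. If $\zeta$ is interior to $Z$, all adjacent modes with $\omega>0$ are moving, so $\lambda_+=1/2\ge\lambda_-$. If $\zeta$ is an endpoint of $Z$, then $\lambda_-=0$. In both cases,

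$$(-1)^N\dot\eta\le-\lambda_++\tfrac12\lambda_-\le-\tfrac14(\lambda_++\lambda_-)=-\tfrac14\dot\sigma.$$

The solution therefore leaves the gate with $(-1)^N\eta<0$. The value of $\eta$ is then unchanged up to test $r$, where $r\equiv N\pmod 2$ by (P). For this sign of $\eta$ the test has no moving mode, so the solution cannot cross it. This contradicts the second use of pump and proves (ii).

**Step 3: definable controllers.** Let $k$ be definable. For $0<\xi<1/9$ and $0\le t\le\xi$, let $Q(\xi,t,\eta)$ be the state in the gate with

$$z=\xi,\qquad\text{local coordinates }(\xi,5/6),\qquad s=1+t/\xi,\qquad\omega=0,$$

and with fifth coordinate $\eta$. The map $Q$ is polynomial in $(\xi,t,\eta)$, and we extend it to $\mathbb R^3$ by the same formula.

Let $0<t<\xi$ and $|\eta|<\xi$. Let $\kappa$ be an essential limit value of $k$ at $Q$ from the side $\omega>0$. The closed-loop Filippov set at $Q$ contains $(f_0,\kappa,-L)$ and $(f_0,\pm\frac12,L)$. It therefore contains $(f_0,\kappa/2+b,0)$ for all $|b|\le1/4$. In particular, it contains $(f_0,\frac14,0)$ if $\kappa\ge0$, and $(f_0,-\frac14,0)$ if $\kappa\le0$.

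Let $Y$ be the closure of the interior of $\{k\ge0,\ \omega>0\}$. Put $c(\xi,t,\eta)=1/4$ if $Q\in Y$, and $c=-1/4$ otherwise. This function is definable. If $Q\in Y$, some essential limit value $\kappa$ is nonnegative. If $Q\notin Y$, the set $\{k\ge0,\ \omega>0\}$ is null near $Q$, and every $\kappa$ is nonpositive. So the Filippov set at $Q$ always contains $(f_0,c,0)$.

Let $\Gamma_\xi(t,\eta)$ equal $\{c(\xi,t,\eta)\}$ where $c(\xi,\cdot,\cdot)$ is locally constant, and $[-1/4,1/4]$ elsewhere. This map is bounded and has a closed graph and convex values, so

$$\dot\eta\in\Gamma_\xi(t,\eta),\qquad\eta(0)=0,\qquad t\in[0,\xi], \tag{6}$$

has a solution. The Filippov map also has a closed graph and convex values. Hence, for every solution of (6), the curve $t\mapsto Q(\xi,t,\eta(t))$ is a closed-loop solution that crosses the gate.

For $r=0,1$, let $E_r$ be the set of $\xi\in(0,1/9)$ for which some solution of (6) has $(-1)^r\eta(\xi)\ge0$. These sets cover $(0,1/9)$, and they are definable by Lemma A.1. By o-minimality, one of them, say $E_r$, contains an interval $(0,\xi_*)$.

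Put $\xi_N=\frac56\,3^{-N}$, where $N\ge4$ is large and $N\equiv r\pmod2$. Start at $Q(\xi_N,0,0)$ and cross the gate so as to end with $(-1)^r\eta\ge0$. Then follow the flow line at full speed, with $\omega=0$ and $\eta$ constant up to the next reset. This is possible because $|\eta|\le z/4$ throughout and the sign of $\eta$ allows test $r$ to be crossed. The reset returns $\eta$ to zero.

By (P), and because the pump multiplies $z$ by nine, the solution arrives at $Q(\xi_{N-2},0,0)$. This takes time $O(N3^{-N})$. These durations are summable, so the pieces for all large $N\equiv r\pmod 2$ concatenate to a solution that starts at the origin and then has $z>0$. It is an exit, which proves (iii). •

**Remark 5.2 (Role of the Corner).** For a $C^1$ function $h$, property (i) would make every controller safe, by the argument of [2, Theorem 4.2]. For the polytope (4), it does not make even one definable controller safe. The instance violates the common-input assumption of [2], so some assumption of that kind is unavoidable for their design. Since simple controllers are definable, the theorem also shows that the infinite list in Proposition 4.3 cannot in general be replaced by a finite one. •

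## 6 Conclusions

For rational piecewise constant closed loops and compact polyhedral sets, we located the point at which an exact algorithmic test of Filippov safety ceases to exist. Up to codimension three, safety is characterized by finitely many algebraic conditions. In codimension four, verification and the existence of a safe controller are $\Pi^0_2$-complete. In dimension six, a safe controller that is smooth wherever the dynamics are continuous can exist when no definable controller is safe.

The hardness result and the counterexample carry over to every model class that contains these instances. They use exact coincidences between switching surfaces and a corner, and we make no claim that they persist under perturbations of the data. Three questions remain open here: the decidability of Problem 2 in codimension at most three, the extension of Theorem 3.3 to nonconstant modes, and the least dimension in which Theorem 5.1 holds.

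## Appendix A: Definability of the Gate Outcome

Solutions of definable differential equations need not be definable. The inclusion (6) is an exception, because it is scalar and $c$ takes only two values.

**Lemma A.1 (Definable Endpoints).** *Let $c:\mathbb R^3\to\{-1/4,1/4\}$ be definable in an o-minimal structure. Then the set of pairs $(\xi,\eta(\xi))$, where $\xi>0$ and $\eta$ solves (6), is definable in that structure.*

**Proof.** Apply $C^1$ cell decomposition [7, Chapter 7] in the coordinate order $(\xi,t,\eta)$, compatibly with the level sets of $c$. Refine the base so that $\partial_tg-1/4$ and $\partial_tg+1/4$ have constant sign, possibly zero, for each bounding function $g$ over a base cell whose $t$-fibers are intervals.

For fixed $\xi$, this cuts $(0,\xi)$ into points and open intervals $J$. Over each $J$ there are disjoint $C^1$ graphs, and $c$ is constant on each open band that they determine. The numbers of intervals and graphs are bounded independently of $\xi$. The graphs come from finitely many definable families.

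Inside a band, a solution is a straight line whose slope is fixed by the band. Its difference from a bounding graph is constant or strictly monotone, in a direction that depends only on the band and the graph. So a visit to the band that begins and ends inside $J$ runs from one bounding graph to the other, and all such visits run in the same direction. There is at most one of them, since two would require a traversal in the opposite direction in between.

Counting the visits that reach an end of $J$, each band is visited at most three times. Between visits to bands, continuity keeps the solution on a single graph. Every solution is thus a concatenation of a uniformly bounded number of line segments and arcs of the graphs.

Such concatenations form finitely many definable families, parametrized by $\xi$ and their breakpoints. A continuous one with $\eta(0)=0$ solves (6) exactly when the set of times at which the inclusion fails has empty interior. Indeed, that set is definable, so it is then finite, and the curve is Lipschitz. This is a first-order condition on the parameters. Projecting onto $(\xi,\eta(\xi))$ completes the proof. •
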